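# A Parameterized Approximation Scheme for Minimum Vulnerability in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum vulnerability problem asks for $k$ paths between two vertices of a capacitated directed graph, minimizing the cost of the edges that carry more than $r$ paths. Its basic special case, with $r=1$, is the minimum shared edges problem. The known exact algorithms have an exponent that grows with $k$, and the known polynomial-time approximations have a factor that grows with $k$ or with the graph. We show that both dependences can be removed when $r\ge1$. For every $0<\varepsilon\le1$, we give a deterministic $(1+\varepsilon)$-approximation algorithm that runs in $2^{(k/\varepsilon)^{O(k)}}\, m\log m$ time on any directed graph with $m$ edges. The algorithm allows hard capacities and arbitrary nondecreasing edge costs, provided that the first unit of flow on each edge is free. This proviso is needed: under Gap-ETH, the case $r=0$ has no constant-factor approximation in $f(k)\,m^{O(1)}$ time.

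## 1 Introduction

We study the following network design problem, introduced by Assadi, Emamjomeh-Zadeh, Norouzi-Fard, Yazdanbod, and Zarrabi-Zadeh [2].

**Problem 1 (Minimum Vulnerability).** The input is a directed graph $G=(V,E)$ with terminals $s\neq t$, a cost $c_e\ge0$ and an integer capacity $U_e\ge1$ for each edge, and integers $0\le r<k$. Choose $k$ paths from $s$ to $t$, at most $U_e$ of them through each edge $e$. The objective is to minimize the total cost of the edges lying on more than $r$ paths.

With $r=1$, unit costs and no capacity bounds, this is the *minimum shared edges* (MSE) problem of Omran *et al.* [14]. It models a traveler who picks one of $k$ routes at random and must pay for a guard wherever two routes coincide. With $r=0$, it is the *minimum edge-cost flow* (MECF) problem. In the routing application, the number of routes is small and the network is large. It is therefore natural to ask how well the problem can be solved in $f(k)\,m^{O(1)}$ time, where $m=|E|$.

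We work with a more general formulation, which is convenient for recursion.

**Problem 2 (Capacity Upgrade).** The input is a directed multigraph with terminals $s\ne t$, an integer $k\ge1$, and for each edge a nondecreasing function $c_e:\{1,\dots,k\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $c_e(1)=0$. Find capacities $u:E\to\{1,\dots,k\}$ that admit an $s$-$t$ flow of value $k$ and minimize $c(u)=\sum_e c_e(u(e))$.

For $r\ge1$, Problem 1 is the case in which $c_e(x)$ is $0$ for $x\le\min\{r,U_e\}$, is $c_e$ for $r<x\le U_e$, and is $\infty$ for $x>U_e$.

**Previous Work.** Omran *et al.* [14] gave a $(k-1)$-approximation for MSE. They also showed that a factor of $2^{\log^{1-\varepsilon}n}$, where $n=|V|$, is unattainable in polynomial time unless NP has quasi-polynomial algorithms. Assadi *et al.* [2] obtained the factors $\lfloor k/(r+1)\rfloor$ for Problem 1 and $O(n^{3/4})$ for MSE. For $r\ge1$, they gave an exact algorithm with running time $O(m^{2(k-1)}n^3)$. Zhao, Tao, and Xiao [17] recently gave an exact algorithm with exponent $O(k^6)$ that also covers $r=0$ and general nondecreasing costs.

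More is known for undirected graphs. There, Fluschnik *et al.* [7] proved that MSE is fixed-parameter tractable in $k$, and Aoki *et al.* [1] proved the same for minimum vulnerability on chordal graphs. Grüttemeier *et al.* [9] obtained such a result for the closely related *min cut prevention* problem. The proof in [7] uses treewidth reduction [13]. No counterpart of that tool is known for general directed graphs (see [10], and [8] for the Eulerian case).

A preprint of Sheng and Gutin [16] states a faster exact algorithm for undirected graphs. Its analysis uses the claim that upgrading one edge of the minimum important cut increases the minimum cut value. This fails on a path with two edges, so we do not build on it.

**Our results.** Running times count arithmetic operations on costs as single steps.

- We give a deterministic $(1+\varepsilon)$-approximation for Problem 2 that runs in $2^{(k/\varepsilon)^{O(k)}}m\log m$ time (Theorem 11). It applies to MSE, to minimum vulnerability with $r\ge1$, and to min cut prevention, on all directed graphs. To our knowledge, no constant factor was previously known for directed MSE in $f(k)\,m^{O(1)}$ time.
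- We observe that, under Gap-ETH, no constant factor can be achieved in $f(k)\,m^{O(1)}$ time when $r=0$ (Proposition 13). This is a short consequence of known hardness results.

The main difficulty is that an optimal solution may share arbitrarily many edges even when $k=2$, so these edges cannot be guessed one at a time. In Section 2, we pack small cuts to obtain a bounded sample of places where the optimum pays. In Section 3, we introduce *corridors*, which are stretches of a solution that can be replaced without knowing their exact boundaries. In Section 4, we cut the network so that no long corridor carries all $k$ paths. In Section 5, we use the sample to locate a corridor with fewer paths, and we solve it recursively.

## 2 A Packing of Small Cuts

We call an instance of Problem 2 a *network* and denote its optimum by OPT. Loops and isolated nonterminal vertices are always discarded. For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$. An *$s$-$t$ set* contains $s$ but not $t$. A *minimal cut* is an inclusion-minimal edge set that meets every $s$-$t$ path.

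Following [2], we call a capacity function $u$ *proper* if it admits a flow of value $k$. Equivalently, $u(\delta(S))\ge k$ for every $s$-$t$ set $S$. Since $u\ge1$, only cuts with fewer than $k$ edges need to be checked. We write $u\vee w$ for the pointwise maximum, so that $c(u\vee w)\le c(u)+c(w)$. A capacity function defined on some of the edges is extended by $1$ to the others.

A *routing* is a list of $k$ simple $s$-$t$ paths. If $f(e)$ of them contain $e$, its capacity function is $u=\max\{1,f\}$. An edge is *used* if $f(e)\ge1$ and *shared* if $f(e)\ge2$. The routing is *minimal* if lowering $u$ on any shared edge makes $u$ improper.

**Lemma 3.** *Given a proper $u_0$, a minimal routing with capacity function $u\le u_0$ can be found in $O(km\log m)$ time.*

*Proof.* Among integral flows $f\le u_0$ of value $k$, minimize $\sum_e\max\{0,f(e)-1\}$. This is a minimum-cost flow problem, solved by $k$ shortest-path augmentations. Decompose the flow into paths and discard cycles. If $u$ could be lowered on a shared edge, there would be a flow with a smaller objective value. □

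The next lemma is a primal-dual approximation in the spirit of [2]. We will need its dual solution as well as its primal one.

**Lemma 4.** *In $O(km\log m)$ time, we can either detect that $\mathrm{OPT}=\infty$, or compute a number $d\ge0$, a proper $u_0$ with $c(u_0)\le kd$, an increasing family of $s$-$t$ sets $S_\tau$ for $0\le\tau<d$, and fewer than $k$ simple $s$-$t$ paths, called* rails, *with the following properties.*

*(a) Each rail leaves each $S_\tau$ exactly once, and every edge of $\delta(S_\tau)$ lies on a rail.*

*(b) For every proper $u$, there is a piecewise constant choice of edges $e(\tau)\in\delta(S_\tau)$ with $u(e(\tau))\ge2$, such that $\{\tau:e(\tau)=e\}$ has measure at most $c_e(u(e))$ for each edge $e$.*

*In particular, $d\le\mathrm{OPT}\le kd$.*

*Proof.* Start with $u_0=1$ and $f=0$, and perform $k$ augmentations. Suppose that $f\le u_0$ has value $\lambda<k$. Give an edge $e$ length $0$ if $f(e)<u_0(e)$, and length $c_e(u_0(e)+1)$ otherwise. The latter is defined because $f(e)\le\lambda$. For each edge with positive flow, add its reversal with length $0$.

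Let $\pi$ denote distance from $s$. If $\pi(t)=\infty$, the vertices at finite distance define a cut of capacity $\lambda$ that cannot be upgraded at finite cost. Otherwise, augment by one unit along a shortest path, raising $u_0$ where necessary. This increases $c(u_0)$ by at most $\pi(t)$.

Let $d$ be the largest value of $\pi(t)$ over the $k$ rounds, so that the final cost is at most $kd$. Consider $f$, $u_0$ and $\pi$ at the start of a round attaining $d$, and put $S_\tau=\{v:\pi(v)\le\tau\}$. Edges leaving $S_\tau$ are saturated, and edges entering it carry no flow. Hence the $\lambda$ paths in a decomposition of $f$ satisfy (a), and $u_0(\delta(S_\tau))=\lambda<k$.

A proper $u$ therefore exceeds this $u_0$ on some edge $e(\tau)\in\delta(S_\tau)$. Such an edge $e=(v,v')$ leaves $S_\tau$ only for $\pi(v)\le\tau<\pi(v')$. This interval has length at most $c_e(u_0(e)+1)\le c_e(u(e))$, which proves (b). Summing over the edges gives $d\le c(u)$. □

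## 3 A Structure for Tight Cuts

Fix a routing with capacity function $u$. Its *residual graph* $H$ consists of the unused edges and the reversals of the used edges. An $s$-$t$ set $S$ is *tight* if no arc of $H$ leaves it, or equivalently, if $u(\delta(S))=k$. This is the description of minimum cuts due to Picard and Queyranne [15].

Tight sets are closed under union and intersection. Each path of the routing leaves a tight set $S$ once and never re-enters it, and every edge of $\delta(S)$ is used. Thus $\delta(S)$ is a minimal cut with at most $k$ edges. We call an edge *tight* if it leaves a tight set. As observed in [2], every shared edge of a minimal routing is tight.

For a tight edge $e$, define
$$Y(e)=\{v:\ \mathrm{tail}(e)\text{ reaches }v\text{ in }H\},\qquad Z(e)=\{v:\ v\text{ does not reach }\mathrm{head}(e)\text{ in }H\}.$$
These are the smallest and the largest tight set that $e$ leaves.

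Let $P$ be a path of the routing, and let $e,e'$ be tight edges of $P$ with $e$ before $e'$. Their *diamond* is
$$D(e,e')=Y(e')\setminus Z(e).$$
It consists of the vertices on walks of $H$ from $\mathrm{tail}(e')$ to $\mathrm{head}(e)$. In particular, it contains the subpath of $P$ between $e$ and $e'$. Diamonds grow when $e$ moves backward or $e'$ moves forward along $P$. Let $J(e,e')\subseteq\{1,\dots,k\}$ index the paths that meet $D(e,e')$.

A *corridor of length $M\ge1$* is a sequence $e_0,\dots,e_M$ of tight edges, in this order on one path $P$, such that
$$J(e_0,e_1)=J(e_1,e_2)=\dots=J(e_{M-1},e_M)=J(e_0,e_M).$$
We denote this common set by $J$ and call the corresponding paths *active*. The corridor is *full* if $|J|=k$.

Given a corridor, put $W_i=Z(e_0)\cup Y(e_i)$ for $0\le i\le M$. These tight sets increase with $i$. The *level* of a vertex is the least $i$ for which it lies in $W_i$, or $M+1$ if there is none. The level of an edge is the level of its tail.

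The vertices of levels $1,\dots,M$ form $D(e_0,e_M)$. All vertices of $D(e_{i-1},e_i)$ have level $i$, because $W_{i-1}\subseteq Z(e_{i-1})$. Levels never decrease along a path of the routing. Hence an active path visits all levels in order, whereas any other path jumps from level $0$ to level $M+1$ along a single edge. We call these jumping edges *bypasses*.

An edge of $G$ that raises the level leaves a tight set, and is therefore used. It follows that $\delta(W_i)$ consists of the bypasses and the edges from level $i$ to level $i+1$. The latter edges form *gate $i$*, which contains $e_i$.

Throughout the paper, let
$$h=2(k+1)^2 .$$
For $S\subseteq V$, call a level $i\in\{1,\dots,M\}$ *$S$-pure* if the endpoints of the used edges of level $i$ are either all inside $S$ or all outside $S$. This includes the endpoints of the edges of gate $i$.

**Lemma 5.** *If $S\subseteq V$ and $|\delta(S)|\le2k$, then fewer than $h$ of the levels $1,\dots,M$ are not $S$-pure.*

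*Proof.* Mark the edges leaving $S$ and the used edges entering $S$. A simple path enters $S$ at most $2k+1$ times, so at most $2k+k(2k+1)<h$ edges are marked. We show that a level $i$ without marked edges is $S$-pure.

Let $D=D(e_{i-1},e_i)$. No arc of $H$ with both ends in $D$ leaves $S$, since it would come from a marked edge of level $i$. The subpath of $P$ from $\mathrm{head}(e_{i-1})$ to $\mathrm{tail}(e_i)$ has no marked edge, so it lies on one side of $S$.

If it lies inside $S$, then so does $D$, since $\mathrm{tail}(e_i)$ reaches every vertex of $D$ within $D$. If it lies outside $S$, then so does $D$, since every vertex of $D$ reaches $\mathrm{head}(e_{i-1})$ within $D$. Finally, the level-$i$ edges of each active path form an unmarked subpath that meets $D$. They lie on the same side as $D$. □

This lemma has two consequences. The first is that, in the presence of a full corridor, every small minimal cut is local.

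**Lemma 6.** *Suppose that the corridor is full. If $C$ is a minimal cut with at most $k$ edges, then the levels of any two edges of $C$ differ by at most $h$.*

*Proof.* Let $S$ be the set reachable from $s$ in $G-C$, so that $\delta(S)=C$. For each $x\in C$, some $s$-$t$ path meets $C$ only in $x$. This path is inside $S$ before $x$ and outside $S$ after $x$.

Let $x,x'\in C$ have levels $\ell<\ell'$, and let $\ell<i<\ell'$. There are no bypasses. Thus the path through $x$ uses gate $i$ after $x$, and the path through $x'$ uses gate $i$ before $x'$. Level $i$ is therefore not $S$-pure. By Lemma 5, $\ell'-\ell-1<h$. □

The second consequence is that the middle of a corridor can be replaced by any flow of the same value. The new flow need not start or end at the same vertices as the old one.

**Lemma 7.** *Let $1\le a$ and $a+2h\le b\le M$. Suppose that a capacity function $w$ accommodates $|J|$ paths that start in $W_a$, end outside $W_b$, and use no bypass. Let $u^-$ be obtained from $u$ by resetting to $1$ all edges of levels $a+h,\dots,b-h$. Then $u^-\vee w$ is proper.*

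*Proof.* Let $S$ be an $s$-$t$ set with $|\delta(S)|<k$. By Lemma 5, there are $S$-pure levels $i\in[a,a+h-1]$ and $j\in[b-h+1,b]$. Call a path a *connector* if it lies in $W_j\setminus W_i$ and runs from the head of an edge of gate $i$ to the tail of an edge of gate $j$.

Each active path contains a connector. So does each of the $|J|$ given paths: take its first edge leaving $W_j$ and the last earlier edge leaving $W_i$, and keep the part between them.

Starting from the flow of the routing, subtract the old connectors and add the new ones. Call the resulting function $f'$. The old edges that remain do not lie inside $W_j\setminus W_i$, and none has a level in $[a+h,b-h]$. The new edges all lie inside $W_j\setminus W_i$. Hence $0\le f'\le u^-\vee w$.

The function $f'$ need not satisfy flow conservation. However, the net number of times a path leaves $S$ depends only on the sides of its two ends. By purity, this number is the same for all connectors. The net amount that $f'$ sends out of $S$ is therefore still $k$, and so $(u^-\vee w)(\delta(S))\ge k$. □

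## 4 A Reduction to Short Networks

Fix an accuracy parameter $0<\eta<1$, and put
$$L=\lceil(2h+1)k/\eta\rceil,\qquad \Lambda=(L+1)(4h+1).$$
A network is *short* if no minimal routing has a full corridor $e_0,\dots,e_\Lambda$ consisting of shared edges. This property does not depend on the costs. We reduce to short networks by combining Lemma 6 with Baker's shifting technique [3].

**Lemma 8.** *Given a network with $\mathrm{OPT}<\infty$, we can compute in $(k/\eta)^{O(1)}m\log m$ time a capacity function $w_0$ and networks $I_0,\dots,I_p$ with the following properties. The networks have the same $k$, and their edge sets are disjoint subsets of $E$.*

*(a) $c(w_0)\le\eta\,\mathrm{OPT}$ and $\sum_j\mathrm{OPT}(I_j)\le\mathrm{OPT}$.*

*(b) The pointwise maximum of $w_0$ and any proper capacity functions for $I_0,\dots,I_p$ is proper.*

*(c) Every $I_j$ is short.*

*Proof.* By Lemmas 3 and 4, compute a minimal routing $R$ of cost at most $k\,\mathrm{OPT}$, and fix a path $P$ of $R$. Let $e_0$ be the first tight edge of $P$. As long as possible, let $e_i$ be the first tight edge after $e_{i-1}$ with $|J(e_{i-1},e_i)|=k$. Monotonicity of diamonds gives the following property.

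> $(*)$ If $q,q'$ are tight edges in this order on $P$ and $|J(q,q')|=k$, then some $e_i$ with $i\ge1$ lies after $q$ and no later than $q'$.

If $e_1$ does not exist, take $w_0=1$ and let $I_0$ be the whole network. Then (a) and (b) are immediate.

Otherwise, we have a full corridor $e_0,\dots,e_M$. For a residue class modulo $L$, let $\ell_1<\dots<\ell_p$ be its members in $[1,M]$. Let $w_0$ equal the capacity function of $R$ on the edges whose level is within $h$ of some $\ell_j$, and equal $1$ elsewhere. Each edge is selected for at most $2h+1$ residue classes. We choose the cheapest class, for which $c(w_0)\le(2h+1)k\,\mathrm{OPT}/L\le\eta\,\mathrm{OPT}$.

For $0\le j\le p$, put $V_j^-=W_{\ell_j}$ and $V_j^+=W_{\ell_{j+1}-1}$, except that $V_0^-=\{s\}$ and $V_p^+=V\setminus\{t\}$. To obtain $I_j$, keep the edges with tail in $V_j^+$ and head outside $V_j^-$. Then contract $V_j^-$ to the source and $V\setminus V_j^+$ to the sink. With $\ell_0=-1$ and $\ell_{p+1}=M+2$, the edges of $I_j$ have levels in $[\ell_j,\ell_{j+1}-1]$. The networks are therefore edge-disjoint.

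*Proof of (a).* The $s$-$t$ sets of $I_j$ correspond to the sets $S$ with $V_j^-\subseteq S\subseteq V_j^+$, with the same outgoing edges. An optimal solution thus restricts to a proper function on each $I_j$.

*Proof of (b).* Let $C$ be a minimal cut with fewer than $k$ edges. Suppose first that some $\ell_j$ lies between the least and the greatest level of $C$, inclusive. By Lemma 6, $w_0$ agrees with the capacity function of $R$ on $C$, so $w_0(C)\ge k$.

Otherwise, all levels of $C$ lie strictly between $\ell_j$ and $\ell_{j+1}$ for some $j$. Every source-to-sink path of $I_j$ extends to an $s$-$t$ walk of $G$ along paths of $R$. The extension uses only edges of levels at most $\ell_j$ or at least $\ell_{j+1}$. Hence $C$ meets every such path of $I_j$, and a proper function for $I_j$ gives $C$ capacity at least $k$.

*Proof of (c).* Suppose that a minimal routing of $I_j$ has a full corridor of length $\Lambda$ consisting of shared edges. We refer to the levels of this second corridor as *heights*. Tight sets and diamonds continue to refer to $R$.

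For a tight set $X$, put $\widehat X=(X\cup V_j^-)\cap V_j^+$. This set is tight, and an edge of $I_j$ that leaves $X$ also leaves $\widehat X$. The paths of $R$ show that $\delta(\widehat X)$ is a minimal cut of $I_j$. By Lemma 6, the heights of its edges differ by at most $h$.

Gate $i$ of the second corridor is a cut of $I_j$. It has fewer than $k$ edges, since it contains a shared edge of the second routing. Therefore $R$ shares one of its edges, and that edge leaves some $\widehat X$. The edge $q_i$ along which $P$ leaves $\widehat X$ is tight and has height within $h$ of $i$. Taking the multiples of $4h+1$ in $[0,\Lambda]$ for $i$, we obtain $L+2$ tight edges of $P$ in $I_j$ whose heights pairwise differ by more than $2h$.

Let $q,q'$ be two of these edges, in this order on $P$. Put $X=Z(q)$ and $X'=Z(q)\cup Y(q')$. Then $q$ leaves $\widehat X$, $q'$ leaves $\widehat{X'}$, and $\widehat{X'}\setminus\widehat X\subseteq D(q,q')$. A path of $R$ avoiding $D(q,q')$ would leave both sets along the same edge. The heights of $q$ and $q'$ would then differ by at most $2h$. Hence $|J(q,q')|=k$.

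By $(*)$, the network $I_j$ contains at least $L+1$ of the edges $e_i$ with $i\ge1$. But $e_i$ has level $i$, so $I_j$ contains at most $L$ of them. This is a contradiction.

*Running time.* The sets reachable in $H$ from successive vertices of $P$ are nested, as are the sets that reach them. Two incremental searches therefore determine the tight edges $e$ of $P$ and all sets $Y(e)$ and $Z(e)$. In $O(km)$ time we record, for each such $e$ and each path of $R$, its last vertex in $Y(e)$ and its first vertex outside $Z(e)$. Each test of $|J(e,e')|=k$ then takes $O(k)$ time. □

## 5 An Approximation Scheme

We use the following standard consequence of the theory of important cuts, which were introduced by Marx [12]. The directed version can be found in [5, Chapter 8].

**Lemma 9 ([5, 12]).** *Given a directed graph and a nonempty set $K\subseteq V\setminus\{s\}$, one can compute in $4^kk^{O(1)}m$ time a family $\mathcal X(K)$ of at most $4^k$ sets $X$ satisfying $s\in X$, $X\cap K=\emptyset$ and $|\delta(X)|\le k$, with the following property. For every set $W$ satisfying these three conditions, some $X\in\mathcal X(K)$ contains all vertices reachable from $s$ in $G[W]$.*

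Let $g$ be the least integer with $g\ge\Lambda$ such that the numbers
$$M=20h^2g,\qquad N=3k^2M^{k+1}$$
satisfy
$$g\ge(4/\eta+2)\,(1+\log_2(kN)). \tag{1}$$
The right-hand side is logarithmic in $g$. Thus $g=(k/\eta)^{O(1)}$ and $N=(k/\eta)^{O(k)}$.

Let $I$ be a short network with $0<\mathrm{OPT}<\infty$. Apply Lemma 4 and put $\sigma=d/N$. The *sampled edges* are the edges leaving any of $S_0,S_\sigma,\dots,S_{(N-1)\sigma}$, and their tails are the *anchors*. There are at most $kN$ of each. The *candidate list* of $I$ contains two kinds of capacity functions.

1. For each sampled edge $e$ and each $x\le k$, it contains the function that is $x$ on $e$ and $1$ elsewhere.
2. Choose a set $K$ of anchors other than $s$, a set $X\in\mathcal X(K)$, disjoint nonempty sets $A,B\subseteq K$, and an integer $1\le y<k$. Let $I(X,A,B,y)$ be the network obtained by deleting $X$, contracting $A$ to the source and $B$ to the sink, and requiring flow value $y$. For every choice for which this network has finite optimum, the list contains a recursively computed solution of it.

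The list has $2^{O(kN)}$ members. For a capacity function $w$, let $I^w$ be the network in which $w$ has already been paid for. Its costs are $0$ for $x\le w(e)$ and $c_e(x)$ for $x>w(e)$. This network is again short. If $u$ has cost $\gamma$ in $I^w$, then $c(u\vee w)\le c(w)+\gamma$.

The next lemma is the core of the algorithm. It says that some candidate removes a fixed fraction of the optimum at nearly the right price.

**Lemma 10.** *Let $I$ be short, with $0<\mathrm{OPT}<\infty$. Suppose that the recursive calls return $\rho$-approximate solutions, where $\rho\ge1$. Then there are a candidate $w$ and a number $\Delta\ge\mathrm{OPT}/(kN)$ such that*
$$c(w)\le(1+\eta)\rho\,\Delta\qquad\text{and}\qquad\mathrm{OPT}(I^w)\le\mathrm{OPT}-\Delta .$$

*Proof.* Take an optimal routing that is minimal, with capacity function $u$. Choose the edges $e(\tau)$ as in Lemma 4(b). Each of them is shared and lies on a rail. Hence there are a path $P$ of the routing and a rail $Q$ for which
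$$T=\{\tau:\ e(\tau)\text{ lies on both }P\text{ and }Q\}$$
has measure at least $d/k^2$. Define the *mass* of an edge $e$ as the measure of $\{\tau\in T:e(\tau)=e\}$. It is at most $c_e(u(e))$. Since $\mathrm{OPT}\le kd=kN\sigma$, it suffices to obtain $\Delta\ge\sigma$.

Suppose that some edge $e$ has mass at least $\sigma$. Then $e$ leaves $S_\tau$ throughout a half-open interval of length at least $\sigma$, so it is sampled. The candidate that raises $e$ to $u(e)$ proves the lemma, with $\Delta=c_e(u(e))$. From now on, assume that every edge has mass less than $\sigma$.

*Step 1: Finding a corridor.* Scanning $P$ greedily, select $M^k+1$ edges of positive mass, with mass at least $2M\sigma$ strictly between consecutive selected edges. This consumes mass less than
$$\sigma+M^k(2M+2)\sigma\le3M^{k+1}\sigma=d/k^2,$$
so the selection succeeds. The selected edges are shared, and hence tight.

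Divide the $M^k$ gaps into $M$ equal consecutive parts. If some part has a smaller set $J(\cdot,\cdot)$ than the whole, continue inside that part in the same way. These sets are nonempty, so this happens at most $k-1$ times. We arrive at a corridor $e_0,\dots,e_M$ of shared edges. Since $I$ is short and $M\ge\Lambda$, it has $y=|J|<k$ active paths.

Let $T_i$ be the set of $\tau\in T$ for which $e(\tau)$ lies strictly between $e_{i-1}$ and $e_i$ on $P$. Each $T_i$ has measure at least $2M\sigma$. In particular, the edges of level $i$ cost at least $\sigma$ in total under $u$.

*Step 2: Assigning an anchor to each level.* Sweep $[0,d)$ from left to right. As soon as the current interval contains measure $2\sigma$ of some $T_i$ not yet served, assign the interval to one such $i$ and start a new interval. An unserved set loses at most $2\sigma$ in each round, so every index is served.

The interval assigned to $i$ contains points $\tau<\tau'$ of $T_i$ with a multiple of $\sigma$ between them. Let $Q_i$ be the subpath of $Q$ from $e(\tau)$ to $e(\tau')$, inclusive. The edge along which $Q$ leaves $S_\tau$ moves forward as $\tau$ grows. Therefore $Q_i$ contains an anchor $v_i$.

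The first and last edges of $Q_i$ are edges of $P$ of level $i$. The subpaths $Q_i$ occur along $Q$ in the order of their intervals, and end edges of different subpaths have different levels. Thus $Q_1,\dots,Q_M$ are edge-disjoint.

Call $i$ *regular for $S$* if level $i$ is $S$-pure and $v_i$ lies on the same side of $S$ as the used edges of level $i$. If level $i$ is $S$-pure, both ends of $Q_i$ lie on the same side. If, in addition, $Q_i$ has no edge of $\delta(S)$, then all of $Q_i$ lies on that side. Together with Lemma 5, this gives the following.

> $(**)$ If $|\delta(S)|\le2k$, then fewer than $2h$ indices are not regular for $S$.

*Step 3: Blocking the bypasses.* Let $K=\{v_1,\dots,v_M\}\setminus W_0$. It contains $v_i$ whenever $i$ is regular for $W_0$. By Lemma 9, some $X\in\mathcal X(K)$ contains every vertex reachable from $s$ within $W_0$. In particular, $X$ contains the tails of all bypasses.

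Call $i$ *good* if it is regular for both $W_0$ and $X$. For a good index we have $v_i\in K$, and hence $v_i\notin X$. Consequently, no used edge of level $i$ has an endpoint in $X$.

By $(**)$, fewer than $4h$ indices are not good. As $M=4h\cdot5hg$, there are $5hg$ consecutive good indices. Divide them into $g$ consecutive *groups* of $5h$ levels each.

*Step 4: Choosing cheap margins.* The cost of a group is the cost, under $u$, of the edges of its levels. It lies between $\sigma$ and $kN\sigma$. By (1), at least $4/\eta+2$ groups have costs in a common range $[x,2x)$.

Let the first of these groups begin at level $a'$, and let the last end at level $b'$. Let $\Delta$ be the total cost of all groups strictly between these two. Then $\Delta\ge\sigma$ and $\Delta\ge4x/\eta$. The levels $a',\dots,b'$ therefore cost at most $(1+\eta)\Delta$.

Put $a=a'+4h-1$ and $b=b'-4h$, and define
$$A=\{v_i:a'\le i\le a\}\cap W_a,\qquad B=\{v_j:b<j\le b'\}\setminus W_b .$$
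These are disjoint subsets of $K$. If $i\in[a',a]$ is regular for $W_a$, then $v_i\in A$. If $j\in(b,b']$ is regular for $W_b$, then $v_j\in B$. Each range has $4h$ indices, so both sets are nonempty by $(**)$.

*Step 5: Bounding the recursive optimum.* Let $u^+$ equal $u$ on the edges of levels $a',\dots,b'$, and equal $1$ elsewhere. Only active paths use these edges, so $u^+\le y$. We claim that $u^+$ is proper for $I(X,A,B,y)$.

Let $A\subseteq S\subseteq V\setminus(X\cup B)$. We may assume that fewer than $y$ edges leave $S$ in $G-X$, and so $|\delta(S\cup X)|\le2k$. By $(**)$, some $i\in[a',a]$ is regular for both $W_a$ and $S\cup X$. Then $v_i\in A$, so the used edges of level $i$ lie inside $S\cup X$. Likewise, for some $j\in(b,b']$, the used edges of level $j$ lie outside $S\cup X$.

All indices from $i$ to $j$ are good. On each of the $y$ active paths, the edges of levels $i,\dots,j$ thus form a path of $G-X$ from inside $S$ to outside $S$. Hence $u^+$ gives this cut capacity at least $y$, which proves the claim. The candidate $w$ computed for $I(X,A,B,y)$ therefore satisfies $c(w)\le\rho(1+\eta)\Delta$.

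*Step 6: Exchanging.* The function $w$ accommodates $y$ paths from $A\subseteq W_a$ to $B\subseteq V\setminus W_b$. These paths avoid $X$, so they use no bypass. There is at least one group between the two chosen ones, so $a+2h\le b$, and Lemma 7 shows that $u^-\vee w$ is proper. The levels $a+h,\dots,b-h$ include all groups counted in $\Delta$. The cost of $u^-\vee w$ in $I^w$ is therefore at most $c(u^-)\le\mathrm{OPT}-\Delta$. □

The complete scheme is given in Algorithms 1 and 2. The value of $\eta$ is fixed throughout the recursion. The other parameters are computed from the flow value of the current network.

**Algorithm 1** APPROX$(I)$

```
1: apply Lemma 4 to I
2: if OPT = ∞ then return "infeasible"
3: if d = 0 then return u₀
4: compute w₀ and I₀, ..., I_p by Lemma 8
5: z ← ⌈kN ln(k/η)⌉
6: return w₀ ∨ SEARCH(I₀, z) ∨ ... ∨ SEARCH(I_p, z)
```

**Algorithm 2** SEARCH$(I,z)$

```
1: apply Lemma 4 to I
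2: if z = 0 or d = 0 then return u₀
3: build the candidate list of I, calling APPROX on each I(X, A, B, y)
4: for each candidate w do
5:     u_w ← w ∨ SEARCH(I^w, z − 1)
6: return the cheapest u_w
```

**Theorem 11.** *For every $0<\varepsilon\le1$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for Problem 2 that runs in $2^{(k/\varepsilon)^{O(k)}}m\log m$ time.*

*Proof.* We show by induction on $k$ that APPROX returns a proper function of cost at most $\rho_k\,\mathrm{OPT}$, where $\rho_k=(1+3\eta)^k$. For $k=1$, a feasible network has $d=0$, and the claim is trivial.

Let $k\ge2$, and put $\alpha=(1+\eta)\rho_{k-1}$ and $\theta=1-1/(kN)$. SEARCH always returns a proper function. We claim that, on a short network, its cost is at most
$$(\alpha+k\theta^z)\,\mathrm{OPT}. \tag{2}$$
If $z=0$ or $d=0$, this follows from Lemma 4. Otherwise, take $w$ and $\Delta$ from Lemma 10. By induction on $z$, and since $\mathrm{OPT}-\Delta\le\theta\,\mathrm{OPT}$,
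$$c(u_w)\le\alpha\Delta+(\alpha+k\theta^{z-1})(\mathrm{OPT}-\Delta)\le(\alpha+k\theta^z)\,\mathrm{OPT}.$$

The choice of $z$ in Algorithm 1 gives $k\theta^z\le\eta$. By (2) and Lemma 8, APPROX returns a proper function of cost at most $(\alpha+2\eta)\,\mathrm{OPT}\le\rho_k\,\mathrm{OPT}$. Taking $\eta=\varepsilon/(6k)$ for the input value of $k$ gives $\rho_k\le\exp(\varepsilon/2)\le1+\varepsilon$.

It remains to bound the running time. Each search tree has depth at most $z$ and degree $2^{O(kN)}$. Each of its nodes makes $2^{O(kN)}$ calls to APPROX with a smaller flow value and no more edges. Let $\Phi_k(m)$ be the worst-case time for flow value at most $k$ and at most $m$ edges. If $I_j$ has $m_j$ edges, then
$$\Phi_k(m)\le F\cdot\Big(m\log(2m)+\sum_j\Phi_{k-1}(m_j)\Big),\qquad F=2^{(k/\eta)^{O(k)}}.$$
Since $\sum_jm_j\le m$, induction gives $\Phi_k(m)\le(2F)^k\,m\log(2m)$. □

In *min cut prevention* [9], each edge has a positive integer capacity and a protection cost. The goal is to protect a cheapest set of edges so that every $s$-$t$ cut with no protected edge has capacity at least $k$.

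**Corollary 12.** *On directed graphs, MSE, minimum vulnerability with $r\ge1$, and min cut prevention can be approximated within $1+\varepsilon$ in $2^{(k/\varepsilon)^{O(k)}}m\log m$ time, for every $0<\varepsilon\le1$.*

*Proof.* The first two problems were expressed as Problem 2 in Section 1, and Lemma 3 converts a proper function into $k$ paths. For the third, let $c_e(x)$ be $0$ up to the capacity of $e$, and equal to its protection cost above that. □

## 6 A Barrier for $r=0$

Our proofs rely on the free first unit, which makes every cut with at least $k$ edges harmless. Without it, a standard dense-subgraph construction for MECF (compare [6]) rules out a similar theorem.

We use a result of Chalermsook *et al.* [4]. Assume the Gap Exponential Time Hypothesis (Gap-ETH), and let $b(q)\le q$ be computable, nondecreasing and unbounded. Then no $f(q)\,n^{O(1)}$-time algorithm distinguishes bipartite graphs that contain $K_{q,q}$ from those that contain no $K_{b(q),b(q)}$.

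**Proposition 13.** *Under Gap-ETH, minimum vulnerability with $r=0$ has no constant-factor approximation running in $f(k)\,m^{O(1)}$ time, for any computable $f$.*

*Proof.* Given a bipartite graph, direct its edges from left to right, with cost $0$ and capacity $1$. Join $s$ to every left vertex, and every right vertex to $t$, by edges of cost $1$ and capacity $q$. Let $k=q^2$. A copy of $K_{q,q}$ gives a solution of cost $2q$.

Conversely, fix a constant $\alpha$. A solution of cost at most $2\alpha q$ uses $q^2$ distinct edges of the bipartite graph on at most $2\alpha q$ vertices. Put $b=\lceil\sqrt{\log q}\,\rceil$. By the Kővári–Sós–Turán theorem [11], a $K_{b,b}$-free graph on this many vertices has $O(q^{2-1/b}+bq)=o(q^2)$ edges. For large $q$, an $\alpha$-approximation would therefore distinguish the two cases. □

## 7 Conclusion

We showed that, for $r\ge1$, minimum vulnerability in directed graphs can be approximated within $1+\varepsilon$ in near-linear time for every fixed $k$ and $\varepsilon$. Under Gap-ETH, this separates the problem from its $r=0$ case. Our dependence on $k$ is doubly exponential, so the algorithm is of theoretical interest only. It would be interesting to reduce this dependence to $2^{\mathrm{poly}(k/\varepsilon)}$. Another question is whether a similar scheme exists when the total length of the paths is added to the sharing cost.

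## References

1. Y. Aoki, B. V. Halldórsson, M. M. Halldórsson, T. Ito, C. Konrad, and X. Zhou. The minimum vulnerability problem on specific graph classes. *J. Comb. Optim.*, 32(4), 2016.
2. S. Assadi, E. Emamjomeh-Zadeh, A. Norouzi-Fard, S. Yazdanbod, and H. Zarrabi-Zadeh. The minimum vulnerability problem. In *Proc. ISAAC*, 2012. Journal version: *Algorithmica*, 70(4), 2014.
3. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.
4. P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From gap-exponential time hypothesis to fixed parameter tractable inapproximability: Clique, dominating set, and more. *SIAM J. Comput.*, 49(4), 2020.
5. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms.* Springer, 2015.
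6. G. Even, G. Kortsarz, and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms*, 1(1):74–101, 2005.
7. T. Fluschnik, S. Kratsch, R. Niedermeier, and M. Sorge. The parameterized complexity of the minimum shared edges problem. *J. Comput. Syst. Sci.*, 106:23–48, 2019.
8. E. Galby, R. Sharma, and B. van der Steenhoven. Tractability of hard digraph cut problems on Eulerian instances: Treewidth reduction and reducing CMSO to unbreakable Eulerian instances. arXiv:2610.16869, 2026.
9. N. Grüttemeier, C. Komusiewicz, N. Morawietz, and F. Sommer. Preventing small $(s,t)$-cuts by protecting edges. In *Proc. WG*, 2021.
10. E. J. Kim, S. Kratsch, M. Pilipczuk, and M. Wahlström. Flow-augmentation I: Directed graphs. arXiv:2111.03450, 2021.
11. T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 3:50–57, 1954.
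12. D. Marx. Parameterized graph separation problems. *Theoret. Comput. Sci.*, 351(3):394–406, 2006.
13. D. Marx, B. O'Sullivan, and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Trans. Algorithms*, 9(4), 2013.
14. M. T. Omran, J.-R. Sack, and H. Zarrabi-Zadeh. Finding paths with minimum shared edges. *J. Comb. Optim.*, 26(4), 2013.
15. J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study*, 13:8–16, 1980.
16. B. Sheng and G. Gutin. Solving routing problems via important cuts. arXiv:2201.12790, 2022.
17. J. Zhao, B. Tao, and M. Xiao. Exact algorithms for capacitated $(p,q)$-flexible $s$–$t$ connectivity with nonlinear costs and multiple budgets. arXiv:2612.36151, 2026.
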